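# The Price of No Recall: Tight Trade-offs for Cascaded Inference over Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal policies for tree-structured cascades rely on recall: they suspend one branch, work on another, and return later. Yang, Zhang, Morgenstern and Xu showed that a policy without recall can have unboundedly larger expected loss. This leaves open how far the accuracy–latency trade-off moves when recall is removed.

We determine this up to a constant factor. Consider any Markovian tree with $n$ nodes, and any with-recall policy that finds an acceptable answer with probability $p$ at expected latency $c$. We give a polynomial-time policy that sees each node once, in an order chosen by an adversary, and must run or discard it immediately. It reaches accuracy $(1-\varepsilon)p$ at latency $O(\varepsilon^{-1}(\log\log n+\log\varepsilon^{-1}))\cdot c$.

We also prove that a factor $\Omega(\varepsilon^{-1}\log\log n)$ is unavoidable, even for policies that choose their own depth-first order. For $n$ large relative to $1/\varepsilon$, the price of no recall is therefore $\Theta(\varepsilon^{-1}\log\log n)$.

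## 1 Introduction

Serving systems increasingly answer a query through a sequence of dependent computations. A cheap sub-model runs first, and its output determines which further sub-models are worth their latency. When a computation can be continued in several ways, the possible computations form a tree.

The T-Tamer framework of Yang et al. (2025b) models this as costly exploration with Markovian losses. It has two main conclusions. With recall, an index policy is optimal on lines and trees. Without recall, no policy approximates the offline optimal loss within any constant.

On a tree, however, recall provides two different abilities. The first is to serve an earlier *answer*, which requires storing one prediction. The second is to *resume a suspended branch*, which requires keeping the intermediate state of every unfinished branch and controlling the order of execution. The impossibility result uses two nodes and concerns only the first ability. The second is the expensive one, and the index policy uses it without restriction.

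We ask how much latency a system loses by giving up both. The answer is unbounded, but only doubly logarithmic in the size of the tree.

### 1.1 Applications and Prior Work

We describe the closest work here and give further credits in Appendix A.

**One-Pass Serving.** Backtracking search frees the state of a branch when it leaves that branch. Layer-by-layer execution decides at each depth which branches continue. A shared scheduler may dictate some other order. Our upper bound covers all three.

**Exploration with Recall.** Weitzman's (1979) index rule has been extended to trees in several models (Keller and Oldale, 2003; Boodaghians et al., 2020; Yang et al., 2025a,b; Zhang, 2026). These policies move freely between branches.

**Exploration without Recall.** Constant-factor guarantees are known for independent boxes (Kleinberg et al., 2016; Esfandiari et al., 2019) and independent decision processes (Bowers et al., 2025). Li and Liu (2021) solve a budgeted problem by visiting independent Markov chains once each. In these works, one alternative never spawns others, and a constant loss per level would compound in a tree. We know of no earlier guarantee for general Markovian trees that is sublinear in the depth.

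### 1.2 Our Results

Let $\mathrm{Price}(n,\varepsilon)$ be the worst-case latency factor that a no-recall policy needs in order to retain a $1-\varepsilon$ fraction of the accuracy of a with-recall policy (Problem 2.3).

**Theorem 1.1 (Price of No Recall).** *For $0<\varepsilon\le 1/4$ and $n\ge 2^{20/\varepsilon^2}$,*
$$\mathrm{Price}(n,\varepsilon)=\Theta\!\left(\frac{\log\log n}{\varepsilon}\right).$$

- **Lower Bound for Depth-First Policies** (§3). The lower bound uses percolation on a fixed tree. The factor $\log\log n$ persists even if any constant fraction of the accuracy is enough.
- **Upper Bound for Every Order** (§4, §5). Our policy needs no advance knowledge of the order. It also allows a menu of actions at each node, a setting in which index policies are generally not optimal.
- **General Losses** (§5.2). For losses in $[0,1]$, one pass and one stored answer match the with-recall expected loss up to any fixed additive error. The latency factor is again $\Theta(\log\log n)$.

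## 2 Problem Formulation

**Notations.** The sub-models form a rooted tree with $n$ nodes, and $T_v$ is the subtree rooted at $v$. A node can be run at most once, and only after its parent. Running it reveals a state from a finite set, which determines the loss of its answer. An answer is *acceptable* if its loss is at most a given target. The *frontier* initially contains the root. When a node is run, its children replace it in the frontier.

**Assumption 2.1 (Markovian Tree).** A node is run using one action from a finite menu. The nonnegative cost and the distribution of the new state are known functions of the node, the action and the parent's state. Given these, the new state is independent of the history.

One action per node gives the line and tree models of Yang et al. (2025b). Their skip model is a line with an additional free action that passes on the identity and loss of the last executed model.

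**Definition 2.2 (Recall / No-Recall Policy).**

- A *with-recall* policy may run any frontier node and may serve any answer it has seen.
- A *schedule* is any rule that selects a frontier node based on the history. A *no-recall* policy must either run the selected node or drop it permanently. It may serve only the answer it has just seen.
- A *depth-first* policy chooses its own order. However, once it has run $v$ and later a node outside $T_v$, it never runs another node of $T_v$.

Policies may randomize and may stop at any time. Under the preorder schedule, every no-recall policy is depth-first.

The *accuracy* of a policy is the probability that it serves an acceptable answer, which we call a *success*. Its *latency* is its expected total cost. We may assume that a policy stops at the first acceptable answer.

**Problem 2.3 (Price of No Recall).** Determine the infimum $\mathrm{Price}(n,\varepsilon)$ of the numbers $K$ with the following property. For every instance with at most $n$ nodes, every schedule, and every with-recall policy of accuracy $p>0$ and latency $c>0$, some no-recall policy has accuracy at least $(1-\varepsilon)p$ and latency at most $Kc$.

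## 3 On the Limits of Policies with No Recall

### 3.1 Connection to Percolation

Our hard instances have one action per node. The root is *alive*. A child of an alive node is alive with a specified probability, and a child of a dead node is dead. Only alive nodes can be acceptable.

**Definition 3.1 (Gadget).** A *$\kappa$-gadget* is such an instance with two properties. Some with-recall policy has accuracy $1$ and latency at most $1$. Every depth-first policy has latency at least $\kappa$ times its accuracy.

A single acceptable node of cost $1$ is a $1$-gadget. To *attach a copy at scale $s$* to a node, we multiply the gadget's costs by $s$ and make its root a child that is alive exactly when the node is.

### 3.2 No Constant Latency Factor

**Lemma 3.2 (Amplification).** *Let $J\ge14$ be an integer, $\zeta=e^{-200J}$ and $D=2000J^2$. Given a $\kappa$-gadget of height $h$ and out-degree at most three, where $1\le\kappa\le J$, there is a $(\kappa+5\zeta)$-gadget of height $h+D+1$ and out-degree at most three.*

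The construction attaches copies of the old gadget throughout a slightly subcritical percolation tree, with deeper copies slightly cheaper. With recall, one finds the deepest alive copy. A depth-first policy obtains only a small part of this saving, and an entrance cost cancels that part.

Iterating the lemma at most $\lceil J/(5\zeta)\rceil$ times gives a $J$-gadget of height $e^{O(J)}$, and hence with $\exp(e^{O(J)})$ nodes. This proves part (a) of the following theorem.

**Theorem 3.3 (Lower Bound).**

*(a) There is an $\Omega(\log\log n)$-gadget with at most $n$ nodes.*

*(b) Let $0<\varepsilon\le1/4$ and $n\ge2^{20/\varepsilon^2}$. Some instance with at most $n$ nodes has a with-recall policy of accuracy $p>0$ and latency $c>0$ such that every depth-first policy of accuracy at least $(1-\varepsilon)p$ has latency $\Omega(\varepsilon^{-1}\log\log n)\cdot c$.*

Appendix B proves Lemma 3.2 and part (b). The instances contain nodes of cost zero. Giving them a sufficiently small positive cost affects only the constants.

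## 4 Warm-Up: A Rising Threshold on Shallow Trees

Fix $0<\varepsilon\le1/2$, and fix $p,c>0$ such that some with-recall policy has accuracy at least $p$ and latency at most $c$.

Designate at most one child of each node as *heavy*. All other nodes, including the root, are *light*. Let $k$ be the largest number of light non-root nodes on a path from the root. Set
$$N=\left\lceil\frac{4(k+2)}{\varepsilon}\right\rceil,\qquad M=\ln\frac{4N}{\varepsilon},\qquad \lambda=\frac{\varepsilon Np}{4c}.$$
We value a success at $N$ and charge $\lambda$ per unit of latency.

### 4.1 The Scores

We summarize each subtree by a random variable on the grid $\Gamma=\frac1n\mathbb Z\cap[0,N]$. The policy uses only the distributions of these variables.

**Definition 4.1 (Score).** Proceed from the leaves upward. Fix a node $v$ and the state of its parent. For an action $a$ of cost $c_a$, define $R^a$ by first drawing the state of $v$.

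- If the answer is acceptable, put $R^a=N$.
- Otherwise put $R^a=\max_u X_u$ over the children $u$ of $v$. The $X_u$ are independent given the state of $v$, and an empty maximum is $0$.

Treat dropping $v$ as an action with $c_a=R^a=0$, and let
$$G_v(y)=\max_a\big\{\mathbb E(R^a-y)^+-\lambda c_a\big\},\qquad y\ge0 .$$
This function is convex, nonincreasing and $1$-Lipschitz, and it vanishes for $y\ge N$. Hence $G_v(y)=\mathbb E(U_v-y)^+$ for a random variable $U_v\in[0,N]$.

The *score* $V_v$ is $U_v$ rounded down to $\Gamma$. Put $X_v=V_v$ if $v$ is heavy, and $X_v=(V_v-1)^+$ if $v$ is light.

Let $a_v(y)$ be a maximizing action in $G_v(y)$, with ties broken toward the largest $\Pr[R^a\ge y]$. For a frontier node, all these objects refer to the observed state of its parent.

**Lemma 4.2 (Properties of the Score).** *For $0<y\in\Gamma$ and $a=a_v(y)$,*
$$\Pr[R^a\ge y]=\Pr[V_v\ge y], \tag{1}$$
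$$\lambda c_a\le\int_y^N\big(\Pr[R^a\ge w]-\Pr[X_v\ge w]\big)\,dw. \tag{2}$$

**Lemma 4.3 (Comparison with Recall).** $\Pr[V_{\rm root}\ge1]\ge(1-\varepsilon/2)p$.

Both lemmas are proved in Appendix C.

### 4.2 Provable Efficiency

Suppose first that every node is light, so that $k$ is the height. The policy keeps a threshold $y$, initially $1$, and applies $a_v(y)$ to each scheduled node. It increases $y$ by one whenever
$$\sum_{v\in\text{frontier}}\Pr[V_v\ge y+1]\ge M .$$

By (1), running a node does not reduce, in expectation, the chance that some score reaches the threshold. An increase of $y$ sacrifices at most $e^{-M}$ of this chance, and there are fewer than $N$ increases.

By (2), latency is paid for by probability mass crossing levels above the threshold. Only about $M$ units can accumulate above a level before the threshold passes it.

The resulting latency factor is $O(M/\varepsilon)$, which is logarithmic in the height. This is the special case of Theorem 5.1 with no heavy nodes.

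## 5 Extension: Strategies over General Trees

### 5.1 Trees of Arbitrary Depth

If the child with the largest subtree is always heavy, then $k\le\log_2n$. The difficulty is that many heavy paths can now spend latency while their scores stay between two consecutive thresholds.

We therefore raise the threshold in two steps. We first raise it for paths that have not started, and later for those already under way.

> **Algorithm 1: Two-Step Rising Threshold**
>
> The stages are $A_1,B_1,A_2,\dots,B_{N-1},A_N$, in this order. Each assigns a threshold $t_v$ to every frontier node.
>
> - In stage $A_y$, every threshold is $y$.
> - In stage $B_y$, the heavy nodes in the frontier at the start of the stage are *carried*, and so is the heavy child of any carried node. Carried nodes have threshold $y$. All others have threshold $y+1$.
>
> Let $t'_v$ be the threshold that $v$ would receive if the next stage began now. Start in $A_1$, and repeat while the frontier is nonempty:
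>
> 1. **Advance.** While the stage is not $A_N$ and $\sum_{v\in\text{frontier}}\Pr[V_v\ge t'_v]\ge M$, move to the next stage.
> 2. **Step.** Apply $a_v(t_v)$ to the scheduled node $v$. If this produces an acceptable answer, serve it and stop.

**Theorem 5.1 (Upper Bound: Accuracy and Efficiency).** *Let $K=16(M+1)/\varepsilon$. Under every schedule, the accuracy $p'$ and latency $c'$ of Algorithm 1 satisfy*
$$p'\ge(1-\varepsilon)p,\qquad \frac{c'}{p'}\le K\,\frac cp .$$
*The number of arithmetic operations is polynomial in the size of the instance and $1/\varepsilon$.*

The proof is in Appendix D. Running the algorithm with probability $(1-\varepsilon)p/p'$ gives accuracy $(1-\varepsilon)p$ and latency at most $Kc$. Only this probability depends on the schedule. Since $k\le\log_2 n$,
$$\mathrm{Price}(n,\varepsilon)=O\!\left(\frac{\log\log n+\log(1/\varepsilon)}{\varepsilon}\right).$$
When $n\ge2^{20/\varepsilon^2}$, we have $\log(1/\varepsilon)=O(\log\log n)$. Together with Theorem 3.3(b), this proves Theorem 1.1.

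### 5.2 General Losses

For expected loss, some memory of answers is necessary. This follows from the example of Yang et al. (2025b, Theorem 3.4): a loss of $1/2$ is followed by a fair $0/1$ loss. The best expected loss is $1/4$ with recall and $1/2$ without it. One stored answer removes this obstacle.

**Theorem 5.2 (One Pass, One Stored Answer).** *Suppose that each node has one action, losses lie in $[0,1]$, and serving nothing has loss $1$. Fix any order in which parents precede children, and let $\varepsilon=1/m$ for an integer $m\ge2$.*

*For every with-recall policy of expected loss $L$ and latency $c>0$, there is a policy that makes one pass in this order, serves the best answer seen, and has expected loss at most $L+2\varepsilon$ and latency at most $Kc/\varepsilon$.*

*Proof.* For $1\le j<m$, let $p_j$ be the probability that the given policy has loss at most $j\varepsilon$. Theorem 5.1 gives a no-recall policy that reaches this target with probability at least $(1-\varepsilon)p_j$ at latency at most $Kc$. If $p_j=0$, use the policy that does nothing.

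Simulate these policies together, running a node whenever one of them does. The latency is at most $mKc$, and the expected loss is at most
$$\varepsilon+\varepsilon\sum_{j=1}^{m-1}\big(1-(1-\varepsilon)p_j\big)\le2\varepsilon+\varepsilon\sum_{j=1}^{m-1}(1-p_j)\le 2\varepsilon+L.\qquad\square$$

For fixed $\varepsilon\le1/4$, the factor is tight by Theorem 3.3(a), using $0/1$ losses and the preorder.

## 6 Conclusion

On Markovian trees, removing recall costs a factor $\Theta(\varepsilon^{-1}\log\log n)$ in latency at relative accuracy $1-\varepsilon$. In the worst case over instances, an adversarial order costs only a constant factor more than the best depth-first order. The results assume a known model, and we have not optimized the constants. The exact price for $\varepsilon$ much smaller than $1/\sqrt{\log n}$ remains open.

## References

- D. Aldous and U. Vazirani. "Go with the winners" algorithms. FOCS, 1994.
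- S. Boodaghians, F. Fusco, P. Lazos and S. Leonardi. Pandora's box problem with order constraints. EC, 2020.
- S. Borst, D. Dadush, S. Huiberts and D. Kashaev. A nearly optimal randomized algorithm for explorable heap selection. arXiv:2210.05982, 2022.
- R. Bowers, E. Lindgren and B. Waggoner. Combinatorial Markov search. arXiv:2502.08976, 2025.
- D. Brown and J. Smith. Optimal sequential exploration: bandits, clairvoyants, and wildcats. *Operations Research*, 2013.
- S. Chawla, D. Christou, A. Harlev and Z. Scully. Combinatorial selection with costly information. arXiv:2412.03860, 2024.
- H. Esfandiari, M. Hajiaghayi, B. Lucier and M. Mitzenmacher. Online Pandora's boxes and bandits. AAAI, 2019.
- R. Greiner, R. Hayward, M. Jankowska and M. Molloy. Finding optimal satisficing strategies for and-or trees. *Artificial Intelligence*, 2006.
- L. Hellerstein, D. Kletenik, N. Liu and R. T. Witter. Adaptivity gaps for the stochastic Boolean function evaluation problem. arXiv:2208.03810, 2022.
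- M. Helmert, T. Lattimore, L. Lelis, L. Orseau and N. Sturtevant. Iterative budgeted exponential search. IJCAI, 2019.
- T. Hill and R. Kertz. Stop rule inequalities for uniformly bounded sequences of random variables. *Transactions of the AMS*, 1983.
- G. Keller and A. Oldale. Branching bandits: a sequential search process with correlated pay-offs. *Journal of Economic Theory*, 2003.
- R. Kleinberg, B. Waggoner and E. G. Weyl. Descending price optimally coordinates search. EC, 2016.
- J. Li and D. Liu. Multi-token Markov game with switching costs. arXiv:2107.05822, 2021.
- D. Sleator and R. Tarjan. A data structure for dynamic trees. *JCSS*, 1983.
- M. Weitzman. Optimal search for the best alternative. *Econometrica*, 1979.
- P. Whittle. Multi-armed bandits and the Gittins index. *JRSS B*, 1980.
- Y. Yang, R. Zhang, J. Morgenstern and H. Xu. Markovian Pandora's box. arXiv:2502.00228, 2025a.
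- Y. Yang, R. Zhang, J. Morgenstern and H. Xu. T-TAMER: Provably taming trade-offs in ML serving. arXiv:2509.22992, 2025b.
- Y. Zhang. Nested search. arXiv:2602.03720, 2026.

# Appendix

## A More Details from the Literature

**Related Search Problems.** Greiner et al. (2006) show that depth-first strategies can be far from optimal for evaluating and-or trees exactly. They allow no loss of accuracy. Memory-bounded search (Helmert et al., 2019; Borst et al., 2022) avoids storing a frontier by visiting nodes repeatedly, which our policies may not do.

**Origins of the Techniques.** The variables $U_v$ adapt the surrogate values of Kleinberg et al. (2016) and Chawla et al. (2024). Lemma 4.3 is a recursive form of the Whittle integral bound (Whittle, 1980; Brown and Smith, 2013). Heavy paths are due to Sleator and Tarjan (1983). Controlling the size of a surviving population is the idea behind beam search and the method of Aldous and Vazirani (1994).

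The geometric savings in Lemma 3.2 resemble the extremal martingales of Hill and Kertz (1983). Hellerstein et al. (2022) use percolation trees to prove a different adaptivity gap. All the proofs below are self-contained.

## B More Details from the Lower Bound

### B.1 Proof of Lemma 3.2

**Construction.** Let $\eta=1/(10J)$ and $d_i=(1+\eta)^i$. The *skeleton* is a complete binary tree of height $D$. Its root costs $5\zeta$, its other nodes cost $0$, and none of its nodes is acceptable. Each skeleton child of an alive node is alive with probability $1/(2(1+\eta))$.

To each skeleton node of depth $i$, attach a copy of the given gadget at scale $1-\zeta d_i$. This scale is positive because $d_D<e^{\eta D}=1/\zeta$.

**With recall.** Run the whole skeleton, and let $I$ be the greatest depth of an alive skeleton node. Then solve a copy attached to such a node. This has accuracy $1$ and latency at most $5\zeta+1-\zeta\,\mathbb E d_I$.

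Let $s_i=\Pr[I\ge i]$, so that $s_0=1$. With $u=s_i/(1+\eta)$ we have $s_{i+1}=u-u^2/4$, and therefore
$$\frac1{s_{i+1}}=\frac1u+\frac1{4-u}\le\frac{1+\eta}{s_i}+\frac13 .$$
Dividing by $d_{i+1}$ and summing gives $1/(s_id_i)\le1+1/(3\eta)\le1/\eta$. Thus
$$\mathbb E d_I=1+\frac{\eta}{1+\eta}\sum_{i=1}^Ds_id_i\ge1+\frac{D\eta^2}2=11 .$$
The latency is at most $1-6\zeta$.

**Depth-first.** Consider the game in which a success pays $1/\zeta$, finishing without a success pays $x$, and each unit of latency costs $1/(\kappa\zeta)$.

A depth-first visit to a copy attached at depth $i$ that succeeds with probability $\pi$ has latency at least $\kappa(1-\zeta d_i)\pi$. Its expected payoff is therefore at most
$$\pi d_i+(1-\pi)x\le\max(x,d_i).$$

Let $\Psi_i(x)$ be the best depth-first payoff below an alive skeleton node of depth $i$ that has already been run. It is nondecreasing in $x$ and at least $x$. The same holds for the value of visiting one of its skeleton children, which is
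$$F(x)=x+\frac{\Psi_{i+1}(x)-x}{2(1+\eta)} .$$

The subtrees of the children are independent and are visited one after another. So $\Psi_i$ is the best composition, over their possible orders, of their value maps. When $x\ge d_i$, every argument in such a composition is at least $d_i$, and the attached copy adds nothing. Hence
$$\Psi_i(x)=F(F(x))\quad(x\ge d_i,\ i<D),\qquad \Psi_D(x)=x\quad(x\ge d_D).$$

Put $\varphi(\xi)=e^{J(1-\xi)}/J$ and $H_i=(3+(D-i)e^{-J})/J$. We prove by downward induction on $i$ that, for all $x$,
$$\Psi_i(x)\le x+d_i\big(H_i+\varphi(\xi)\big),\qquad \xi=x/d_i. \tag{3}$$

It suffices to treat $x\ge d_i$. For smaller $x$, use $\Psi_i(x)\le\Psi_i(d_i)$ and $1-\xi+1/J\le\varphi(\xi)$. The case $i=D$ is then immediate.

For $i<D$, the induction hypothesis gives
$$F(x)\le x_1:=x+\tfrac{d_i}2\big(H_{i+1}+\varphi(x/d_{i+1})\big).$$
Since $H_{i+1}\ge3/J$, we have $(x_1-x)/d_{i+1}\ge1/J$, and so $\varphi(x_1/d_{i+1})\le e^{-1}\varphi(x/d_{i+1})$. Applying the hypothesis again,
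$$\Psi_i(x)\le F(x_1)\le x+d_i\Big(H_{i+1}+\tfrac{1+e^{-1}}2\,\varphi\big(\tfrac{\xi}{1+\eta}\big)\Big).$$
There are two cases.

- If $\xi\le3$, then $\varphi(\xi/(1+\eta))\le e^{J\eta\xi}\varphi(\xi)\le e^{0.3}\varphi(\xi)$, and $e^{0.3}(1+e^{-1})/2<1$.
- If $\xi>3$, then $\varphi(\xi/(1+\eta))\le\varphi(2)=H_i-H_{i+1}$.

Both cases give (3).

As $D\le e^J$ for $J\ge14$, we obtain $\Psi_0(1)\le1+5/J$. Running the root costs $5/\kappa\ge5/J$ in the game. So with $x=1$, every depth-first policy of accuracy $p$ and latency $c$ satisfies
$$\frac p\zeta+(1-p)-\frac{c}{\kappa\zeta}\le1,$$
which means $c\ge\kappa(1-\zeta)p$.

Finally, divide all costs by $1-6\zeta$. The result is a gadget with parameter $\kappa(1-\zeta)/(1-6\zeta)\ge\kappa(1+5\zeta)\ge\kappa+5\zeta$. $\square$

### B.2 Proof of Theorem 3.3(b)

**Construction.** Let $\mu=\varepsilon/4$. Take a complete binary skeleton of height $r$, with zero costs and no acceptable nodes. Each child of an alive node is alive with probability $1/2$.

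Give each skeleton leaf one child of cost zero, called a *port*. If the leaf is alive, its port is alive with probability $\mu$. An alive port is acceptable with probability $1/8$. Attach a $\kappa$-gadget at scale $1$ to every port.

Let $s_i$ be the probability that an alive skeleton node of height $i$ has an alive port below it. Then
$$s_0=\mu,\qquad s_{i+1}=s_i\Big(1-\frac{s_i}4\Big),\qquad \frac1{s_{i+1}}=\frac1{s_i}+\frac1{4-s_i}.$$
The ratio $\mu/s_i$ starts at $1$ and grows by between $\mu/4$ and $\mu/3$ per level. Choose the least $r$ for which $m:=\mu/s_r\ge1/(2\varepsilon)$. Then $m\le1/\varepsilon$ and $r\le8/\varepsilon^2$.

The instance has at most $2^{r+2}\le\sqrt n$ times as many nodes as the gadget. By part (a), we may take $\kappa=\Omega(\log\log n)$.

**With recall.** Run the skeleton and all ports. If some port is alive but none is acceptable, solve the gadget below one alive port. The accuracy is $p=s_r$.

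Define $s'_i$ like $s_i$, but for acceptable ports. It obeys the same recursion from $s'_0=\mu/8$, and $s'_i\le s_i$. Hence $1/s'_r-1/s_r\le7/\mu$, and the latency satisfies
$$c\le s_r-s'_r\le 7s_r^2/\mu=7p/m\le14\varepsilon p .$$

**Depth-first.** By symmetry, we may call the first child entered at each skeleton node its left child. When a port $x$ is run, no port to its right has been run, and the subtrees branching to the right of its root path are untouched. No port to its left can be used later.

Given that $x$ is alive, the probability that no port to its right is alive is
$$\pi_x=\prod_i(1-s_i/2).$$
The product is over the heights $i<r$ at which the skeleton ancestor of $x$ is a left child. For a uniformly random port,
$$\mathbb E\pi_x=\prod_{i<r}\Big(1-\frac{s_i}4\Big)=\frac1m,\qquad 
\frac{\mathbb E\pi_x^2}{(\mathbb E\pi_x)^2}=\prod_{i<r}\Big(1+\frac{s_i^2}{(4-s_i)^2}\Big)\le e^{4\mu/9}\le1+\mu,$$
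where we used $\sum_{i<r}s_i^2=4(s_0-s_r)\le4\mu$.

By Chebyshev's inequality, at most a $4\mu$ fraction of the ports have $\pi_x<1/(2m)$. Each port is alive with probability $\mu2^{-r}$. So the expected number of such ports that are alive is at most $4\mu^2=\varepsilon\mu\le p$.

Now fix a depth-first policy of accuracy at least $(1-\varepsilon)p$. Say that it *passes* $x$ if it runs $x$, finds it alive, and has no success in $T_x$. Let $P$ be the number of ports passed.

If the policy passes the rightmost alive port, it fails although an alive port exists. Every success requires an alive port, so this has probability at most $\varepsilon p$. Conditional on passing $x$, that port is the rightmost alive one with probability $\pi_x$. Therefore
$$\varepsilon p\ge\sum_x\pi_x\Pr[x\text{ is passed}]\ge\frac{\mathbb EP-p}{2m},$$
and $\mathbb EP\le3p$.

The policy thus runs at most $4p$ alive ports in expectation. Each is acceptable with probability $1/8$, so it succeeds at a port with probability at most $p/2$.

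It must then succeed inside a gadget with probability at least $(1/2-\varepsilon)p\ge p/4$. Applying Definition 3.1 to each visit, its latency is at least $\kappa p/4\ge\kappa c/(56\varepsilon)$. $\square$

## C More Details on the Scores

**Proof of Lemma 4.2.** The left derivative of $\mathbb E(R-y)^+$ in $y$ is $-\Pr[R\ge y]$. The left derivative of a finite maximum is the least left derivative among the functions attaining it. Hence $\Pr[U_v\ge y]=\Pr[R^a\ge y]$. For $y\in\Gamma$, the events $U_v\ge y$ and $V_v\ge y$ coincide, which gives (1).

Since $X_v\le U_v$,
$$\lambda c_a=\mathbb E(R^a-y)^+-\mathbb E(U_v-y)^+\le\mathbb E(R^a-y)^+-\mathbb E(X_v-y)^+,$$
which is (2). $\square$

**Proof of Lemma 4.3.** Let $b(v)$ be the number of light non-root nodes on the path from the root to $v$, plus $\mathrm{depth}(v)/n$. Then $b(v)\le k+1$. Rounding loses at most $1/n$, so every child $u$ of $v$ satisfies
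$$X_u-b(v)\ge U_u-b(u). \tag{4}$$

Follow the with-recall policy. Before a success, define
$$\Phi=\mathbb E\max\Big(1,\ \max_{v\in\text{frontier}}\big(U_v-b(v)\big)\Big),$$
where the $U_v$ are independent. After a success, put $\Phi=N-k-1$.

Suppose that the policy applies action $a$ to $v$. Let $Z$ be the maximum above with $v$ omitted. By the definition of $G_v$,
$$\Phi=\mathbb EZ+\mathbb E\,G_v\big(Z+b(v)\big)\ge\mathbb E\max\big(Z,R^a-b(v)\big)-\lambda c_a .$$
The expectation on the right is at least the expected next value of $\Phi$. This follows from $N-b(v)\ge N-k-1$ in the case of a success, and from (4) otherwise.

At termination, $\Phi\ge1$, and $\Phi=N-k-1$ with probability at least $p$. Summing over the steps gives
$$1+p(N-k-2)-\lambda c\le\mathbb E\max(1,U_{\rm root})\le1+N\Pr[V_{\rm root}\ge1].$$
The lemma follows from $(k+2)/N\le\varepsilon/4$ and $\lambda c/N=\varepsilon p/4$. $\square$

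## D More Details on General Trees: Proof of Theorem 5.1

Sums and products over nodes range over the current frontier. When a step succeeds, we remove its node and do not add the children.

Let $\mathcal E$ be the event that the algorithm succeeds or advances at least once, and let $q=\Pr[\mathcal E]$. Outside $\mathcal E$, the run ends with an empty frontier and no success.

### D.1 Accuracy

Put $Q=1$ after a success. Otherwise put
$$Q=1-\prod_v\Pr[V_v<t_v].$$

A step does not decrease $Q$ in conditional expectation. To see this, consider a step on $v$ with threshold $t$. Its heavy child receives threshold $t$, and each light child receives a threshold of at most $t+1$. So $X_u\ge t$ implies $V_u\ge t_u$ for every child $u$. The factor $\Pr[V_v<t]$ in $1-Q$ is therefore replaced by a factor whose expectation is at most $\Pr[R^a<t]$. These two probabilities are equal by (1).

Stop the process at termination or just before its first advance, whichever comes first. The stopped value of $Q$ is at most $\mathbf 1_{\mathcal E}$. By Lemma 4.3,
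$$q\ge\Pr[V_{\rm root}\ge1]\ge(1-\varepsilon/2)p .$$

Immediately after any advance, $Q\ge1-e^{-M}$. In particular, each advance lowers $Q$ by at most $e^{-M}$. There are fewer than $2N$ advances, and the final value of $Q$ is the indicator of success. So once the algorithm has advanced, it succeeds with conditional probability at least $1-2Ne^{-M}=1-\varepsilon/2$. Hence
$$p'\ge(1-\varepsilon/2)q\ge(1-\varepsilon)p. \tag{5}$$

### D.2 Latency

Before every step outside stage $A_N$, the advance rule guarantees
$$\sum_v\Pr[V_v\ge t'_v]<M. \tag{6}$$
A single step can add many children and push this sum far above $M$. The next lemma handles such overshoots.

**Lemma D.1 (Capped Accumulation).** *Let $m\ge0$ be a process determined by the history, considered between two stopping times. Suppose that $m<M$ before each step, and that the value after the step is at least $m-\alpha+\beta$. Here $\alpha\ge0$ is known before the step, and $\beta\in[0,1]$. Suppose also that, outside $\mathcal E$, the period either does not begin or ends with $m=0$. Then*
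$$\mathbb E\sum_{\rm steps}(\beta-\alpha)\le(M+1)q.$$

*Proof.* Since $m-\alpha+\beta\le M+1$, each step raises $\min(m,M+1)$ by at least $\beta-\alpha$. The total increase is at most $(M+1)\mathbf 1_{\mathcal E}$. $\square$

For a step that applies $a$ to $v$, write $\Delta(w)=\Pr[R^a\ge w]-\Pr[X_v\ge w]$. By (2),
$$\lambda c'\le\int_1^N\mathbb E\Big[\sum_{\text{steps with }t_v<w}\Delta(w)\Big]dw. \tag{7}$$

Fix $w\in(j,j+1)$ for an integer $1\le j<N$. The steps with $t_v<w$ are of two kinds: all steps up to the end of stage $A_j$, and the steps on carried nodes in stage $B_j$.

**Steps up to the end of $A_j$.** Let
$$m=\mathbf 1[\text{success}]+\sum_v\Pr[X_v\ge w].$$
In these stages, $t'_v\le j$ for heavy nodes and $t'_v\le j+1$ for light nodes. Thus $X_v\ge w$ implies $V_v\ge t'_v$, and (6) gives $m<M$ before each step.

Take $\alpha=\Pr[X_v\ge w]$ and $\beta=\Pr[R^a\ge w\mid\text{new state}]$. A union bound over the children verifies the hypothesis of Lemma D.1. The conditional mean of $\beta-\alpha$ is $\Delta(w)$, so these steps contribute at most $(M+1)q$.

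**Steps on carried nodes in $B_j$.** A carried node $v$ is heavy, so $X_v=V_v$. Let $h$ be its heavy child, and put $V_h=0$ if it has none.

In the experiment defining $R^a$, let $\mathcal L$ be the event that the answer is acceptable or some light child $u$ has $V_u\ge j+1$. A light child with $X_u\ge w$ has $V_u\ge j+1$. Therefore
$$\Delta(w)\le\Big(\Pr[\text{no success},\,V_h\ge w]-\Pr[V_v\ge w]\Big)+\Pr[\mathcal L]. \tag{8}$$

*The first term of (8).* Let $C(z)=\sum_{v\text{ carried}}\Pr[V_v\ge z]$. The first term is the expected change in $C(w)$, and steps on other nodes leave $C$ unchanged. Its expected total is thus at most the expected value of $C(w)$ at the end of the stage, and $C(w)\le C(j)$.

By (1),
$$\Pr[\text{no success},\,V_h\ge j]\le\Pr[R^a\ge j]=\Pr[V_v\ge j],$$
so $C(j)$ is a supermartingale during $B_j$.

It remains to bound its starting value. Some step precedes $B_j$, because the initial frontier is a single node and $M>1$. Before the last such step, every heavy node had $t'_v\le j$. By (6), the sum of $\Pr[V_v\ge j]$ over heavy frontier nodes was then less than $M$. That step added at most one heavy node, so $C(j)\le M+1$ at the start of $B_j$.

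Stage $B_j$ occurs only on $\mathcal E$. The first term therefore contributes at most $(M+1)q$.

*The second term of (8).* During $B_j$, let
$$m=\mathbf 1[\text{success}]+\sum_{v\text{ not carried}}\Pr[V_v\ge j+1].$$
By (6), $m<M$ before each step. Apply Lemma D.1 with the following choices, each justified by a union bound.

- For a step on a carried node, take $\alpha=0$ and $\beta=\Pr[\mathcal L\mid\text{new state}]$. Its light children are not carried.
- For a step on any other node, take $\alpha=\Pr[V_v\ge j+1]$ and $\beta=\Pr[R^a\ge j+1\mid\text{new state}]$. None of its children is carried, and $X_u\le V_u$ for each of them. By (1), $\beta-\alpha$ has conditional mean zero.

Hence the second term also contributes at most $(M+1)q$.

**Summation.** The integrand in (7) is at most $3(M+1)q$. By (5) and $\varepsilon\le1/2$,
$$\lambda c'\le3N(M+1)q\le4N(M+1)p'.$$
Substituting $\lambda=\varepsilon Np/(4c)$ gives $c'/p'\le 16(M+1)c/(\varepsilon p)$.

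### D.3 Complexity

The grid $\Gamma$ has $nN+1$ points. Given the distributions of the children's scores, the distribution function of $R^a$ is obtained by multiplying over the children and averaging over the new state. The actions $a_v(y)$ are then found by comparison at each grid point, and (1) gives the distribution of $V_v$.

One upward pass over all nodes and parent states therefore computes all the tables in polynomially many operations. At inference time, the algorithm makes at most $n$ steps and $2N$ advances, each using $O(n)$ table entries. $\square$
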